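# k-Cyclable Spanning Subgraphs of Low Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph is k-cyclable if every k of its vertices lie on a common cycle. We ask how well one can minimize the maximum degree of a k-cyclable spanning subgraph of a given undirected graph. For every fixed k ≥ 3 we give a deterministic polynomial time algorithm whose approximation factor depends only on k. The closest earlier result, by Feder, Motwani, and Zhu, treats k = 3, loses a polylogarithmic factor, and returns a minor that is only almost 3-cyclable and may omit vertices. Our algorithm also handles non-uniform degree bounds and any prescribed family of sets of 3 to k vertices. For k ≥ 15, no factor below ⌊(k−7)/4⌋ is possible unless P = NP, even with an additive constant. So, in contrast with k-connectivity, the factor must grow with k.

## 1 Introduction

Low degree spanning subgraphs are well understood when the requirement is connectivity. Fürer and Raghavachari [12] found spanning trees whose maximum degree is within one of the optimum d. Feder, Motwani, and Zhu [10] found k-connected spanning subgraphs of degree O(dk log n) for fixed k. Fukunaga, Nutov, and Ravi [11] improved this to 2d + O(k^{3/2}) by iterative rounding; see also Ene and Vakilian [8].

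Much less is known when any k sites of a network must lie on a ring. A graph with at least k vertices is *k-cyclable* if every k of them lie on a cycle. This is 2-connectivity for k = 2 and Hamiltonicity for k = n. Dirac [7] proved that k-connected graphs are k-cyclable, but this gives no approximation. A wheel has a k-cyclable spanning subgraph of degree 2, while its only 3-connected spanning subgraph has degree n − 1.

Feder and Motwani [9] used 3-cyclable graphs of low degree to find long cycles, working with a relaxed notion called *almost 3-cyclable*. Suppose G has a 3-cyclable spanning subgraph of degree d. For any r > 1, Theorem 13 of [10] finds an almost 3-cyclable minor with at least (1 − 1/r)n vertices and degree dr·log^{O(1)} n. We know of no earlier approximation that achieves k-cyclability itself for any k ≥ 3.

We show that for every fixed k ≥ 3, the minimum degree of a k-cyclable spanning subgraph can be approximated within a constant C_k in deterministic polynomial time. The constant is very large, and the exponent of the running time depends on k. The latter is to be expected, since testing k-cyclability is co-W[1]-hard [13]. We also show that the factor must grow at least linearly with k unless P = NP.

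The algorithm rests on an intermediate problem, MINIMUM DEGREE DETOUR (MDD), in which each demand asks for a path between two vertices that avoids a small prescribed set. We solve MDD within a constant factor by a recursive local search. A cycle requirement is then expressed by clauses, each asking for one of a bounded number of demands. The method permits a different degree bound at each vertex, and any prescribed family of sets of 3 to k vertices in place of all k-sets.

Section 2 gives the algorithm for MDD. Section 3 proves the property of cycles needed for the reduction. Section 4 derives the approximation algorithm and the lower bound.

## 2 A Deterministic Algorithm for Bounded Detours

An instance of MDD consists of a graph G = (V, E) with n vertices, a positive integer b_v for each vertex v, and a list of *demands* (s, t, X). Here X is a set of at most ℓ vertices, and s, t are distinct vertices outside X. We identify spanning subgraphs with their edge sets. A subgraph H *meets* the demand if H − X has an s–t path, and H is *feasible* if it meets all demands. Such lists of failure scenarios appear in the MDSS problem of [10] and in the bulk-robust model of [1].

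Write d_H(v) for the degree of v in H, V(P) for the set of ends of an edge set P, and b(W) for Σ_{v∈W} b_v. We use the following relaxation, in variables x_e ≥ 0.

> Σ_{e∋v} x_e ≤ b_v for every v ∈ V;
> the capacities x support a unit s–t flow in G − X for every demand (s, t, X).  (1)

Let J be a graph and S a set of vertices. An edge e is *S-critical in J* if, for some set X of at most ℓ vertices, e is a bridge of J − X and both of its sides meet S. The *sides* are the components of (J − e) − X containing the ends of e. Put f = 4^{5ℓ+6}. The recursive splitting in the next proof is familiar from vertex sparsifiers [4].

**Lemma 1** *At most f|S| edges with an end in S are S-critical in J.*

**Proof.** Baswana, Choudhary, and Roditty [3] proved the following. For r ≥ 1, every digraph with a source has a subgraph with in-degrees at most 2^r that preserves reachability from the source under every deletion of at most r arcs.

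Let (A, A′) be a partition of S, and consider paths from A to A′ with no inner vertex in S. Call an edge e *forced* if, for some set X′ of at most r vertices, J − X′ has such a path and every such path ends with e.

At most 4^r edges are forced. To see this, direct every edge both ways and omit the arcs entering A or leaving A′. Join a new source to A, and join A′ to a new sink. Split each vertex into an arc, so that vertex deletions become arc deletions. If a forced edge ends at w ∈ A′, the subgraph of [3] must contain both its arc and the arc from w to the sink. This leaves 2^r choices for w and 2^r for the edge.

Now put p = ℓ + 1 and r = 5p. A *split* is a pair V₁, V₂ covering the vertices, with |V₁ ∩ V₂| ≤ p, such that V₁ − V₂ and V₂ − V₁ are nonadjacent and each contains at least 4p vertices of S.

Suppose there is no split. Let e be S-critical, as witnessed by X, and let w ∈ S be an end of e. One side of e has at most 4p vertices of S, since otherwise X ∪ {w} gives a split. Follow a path in J − X from w through e to the next vertex w′ of S. Let u ∈ {w, w′} lie on the small side, and let X′ consist of X and the other vertices of S on that side. If u = w, then X′ shows that e is forced for (S − u, {u}). If u = w′, it shows that e is forced for ({u}, S − u). So there are at most 2·4^r|S| = f|S|/2 such edges.

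There is no split when |S| < 4p. For |S| ≥ 4p we prove the bound f(|S| − 2p) by induction on |S|. It holds if there is no split. Given a split, let S_i = (S ∩ V_i) ∪ (V₁ ∩ V₂). An S-critical edge lying in J[V_i] is S_i-critical there. Moreover 4p ≤ |S_i| < |S| and |S₁| + |S₂| ≤ |S| + 2p. Adding the two inductive bounds completes the proof. □

For the rest of this section, subdivide every edge once and impose no bounds on the new vertices. This preserves the problem and the feasibility of (1). Each edge now has exactly one original end, its *owner*. For a set W of original vertices, let E(W) be the set of edges they own.

A vertex set S *guards* an edge set F if, for each demand (s, t, X) not met by F, the components of s and of t in F − X both meet S. This property is preserved when F or S grows. If F ∪ P is feasible, then V(P) guards F.

**Lemma 2** *If (1) is feasible, then for every set W of original vertices we can find a set of at most 2(ℓ+1)b(W) vertices that guards F = E − E(W).*

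**Proof.** Call the components in the definition of guarding *deficient*. Each is connected in F and has at most ℓ neighbors in F. Choose a maximal family of disjoint inclusion-minimal deficient sets. By (1), the edges of E(W) leaving any one of them have total x-value at least 1. An edge leaves at most two members, so the family has at most 2b(W) members.

Take one vertex of each member, together with all its neighbors in F. A minimal deficient set Y intersects some member. Either Y equals that member, or Y is not contained in it and so contains one of its neighbors. Thus every deficient set is hit. □

**Lemma 3** *Suppose e ∈ J is not S-critical in J, S guards J − e, and V(C) ⊆ S. If, for a demand (s, t, X), an s–t path in (J ∪ C) − X uses e, then the ends of e are connected in (J − e) − X.*

**Proof.** Otherwise e is a bridge of J − X, so one of its sides Y misses S. Then e is the only edge of (J ∪ C) − X leaving Y, and exactly one of s, t lies in Y. Hence J − e does not meet the demand, and Y contradicts guarding. □

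Let 𝒞 be a nonempty family of edge sets, and put U = V(⋃𝒞). Call H *𝒞-feasible* if H ∪ C is feasible for every C ∈ 𝒞.

**Lemma 4** *Suppose F ∪ P is 𝒞-feasible, and R is inclusion-minimal such that F ∪ R is 𝒞-feasible. Then every set W of original vertices satisfies*

|R ∩ E(W)| ≤ f(|W| + 2|P| + |U|).

**Proof.** The set S = W ∪ V(P) ∪ U guards F, and R is disjoint from F. If an edge of R were not S-critical in F ∪ R, Lemma 3 would allow us to delete it. Now apply Lemma 1. □

The algorithm follows the pattern of Haxell's alternating trees [15]. As in Annamalai, Kalaitzis, and Svensson [2], the layers grow geometrically, which keeps the running time polynomial.

**Theorem 5** *For every fixed ℓ ≥ 1 there is a deterministic polynomial time algorithm that, whenever (1) is feasible, finds a feasible subgraph with degrees at most 2^{O(ℓ)}b_v.*

**Proof.** We may assume b_v ≤ n, since the values x_e can be truncated at 1. Set

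Δ = 5f, λ = 44f, γ = Δλ, α = 21fγ, D = Δ + α + 44(ℓ+1)fα.

Call H *bounded* if d_H(v) ≤ Db_v for all original vertices v. Call v *crowded* in H if d_H(v) > (D − Δ)b_v.

We describe a procedure RELIEVE(H, 𝒞, W, L). Writing β = b(L), its input satisfies these conditions:

- H is bounded and 𝒞-feasible.
- L is a nonempty set of crowded vertices.
- W is a set of original vertices disjoint from L, with b(W) ≤ β.
- |⋃𝒞| ≤ γβ, and hence |U| ≤ 2γβ.

It returns a bounded 𝒞-feasible subgraph with no new edge in E(W ∪ L), in which the crowded vertices of L have total weight b at most β/2.

*Step 1: remove edges tentatively.* We maintain sets M ⊆ H ∩ E(L) and R ⊆ E − E(W ∪ L), both initially empty. They satisfy d_M(v) ≤ αb_v and d_R(v) ≤ Δb_v for all original v, and R is minimal such that H₁ = (H − M) ∪ R is 𝒞-feasible.

Let Q be the set of original vertices with d_R(v) > 2fb_v. Lemma 4, with F = H − M and P = M, gives

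2f·b(Q) ≤ f(|Q| + 2αβ + 2γβ),

so b(Q) ≤ 4αβ. Put W′ = W ∪ L ∪ Q and J = H₁ ∪ (E − E(W′)). Let S be the union of L, U, and the set given by Lemma 2 for W′. Since b(W′) ≤ 5αβ, we have |S| ≤ 11(ℓ+1)αβ.

Call v ∈ L *unfinished* if d_M(v) < αb_v. Suppose an unfinished vertex owns an edge e ∈ H − M that is not S-critical in J. Choose a minimal R_e ⊆ J − e that connects the ends of e after any deletion of at most ℓ other vertices whenever J − e does. For any vertex u, every edge of R_e is (V(e) ∪ {u})-critical in R_e. So R_e has maximum degree at most 3f by Lemma 1.

By Lemma 3, (H₁ − e) ∪ R_e is 𝒞-feasible. Add e to M, add R_e − H₁ to R, and prune R until it is minimal. The added edges have owners outside W′, so the invariants are kept. Recompute Q, J, and S, and repeat.

When no such edge remains, each unfinished vertex v owns more than (D − Δ − α)b_v = 44(ℓ+1)fαb_v edges that are S-critical in J. By Lemma 1, the unfinished vertices have weight at most β/4.

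*Step 2: absorb the replacements.* Start with F = H − M and P = R. We keep F bounded, and we keep both F ∪ M and F ∪ P 𝒞-feasible.

For each vertex not crowded in F, move all the edges it owns in P into F. Let L′ be the set of owners of the remaining edges of P; these are all crowded. If b(L′) < λβ, go to Step 3. Otherwise replace F by

RELIEVE(F, 𝒞′, W ∪ L, L′), where 𝒞′ = {C ∪ M, C ∪ P : C ∈ 𝒞},

and repeat. This call is legal, since b(W ∪ L) ≤ 2β ≤ b(L′) and

|⋃𝒞′| ≤ (γ + α)β + Δb(L′) ≤ (γ/2 + Δ)b(L′) ≤ γb(L′).

Each repetition reduces b(L′) by at least half.

*Step 3: restore a few edges.* Now |P| ≤ Δλβ = γβ. Choose a minimal M′ ⊆ M such that F ∪ M′ is 𝒞-feasible, and return F ∪ M′. This subgraph has no new edge in E(W ∪ L), and it is bounded. Lemma 4 gives

|M′| ≤ f(β + 2γβ + 2γβ) ≤ 5fγβ.

A finished vertex v that is still crowded owns more than (α − Δ)b_v ≥ 20fγb_v edges of M′. These vertices therefore have weight at most β/4. Together with the unfinished vertices they have weight at most β/2, as required.

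For the running time, let the *level* of a call be ⌊log₂ b(L)⌋. The children of a call have distinct levels, all larger than its own. A call is thus determined by the set of levels on its path from the root, and there are at most n² calls. Starting from |𝒞| = 1, we also have |𝒞| ≤ n² throughout. For fixed ℓ, feasibility and criticality can be tested by enumeration. So RELIEVE takes polynomial time.

Finally, start from H = ∅ and introduce the demands one at a time. For a new demand (s, t, X), take an s–t path in G − X and let P be its edges outside H. Move into H the edges of P whose owners are not crowded. If edges remain, let L be their owners, replace H by RELIEVE(H, {P}, ∅, L), and repeat. The call is legal because |P| ≤ 2|L|. After O(log n) repetitions P is empty. At the end H is feasible and bounded, and D = 2^{O(ℓ)}. □

## 3 Cycles Through Prescribed Vertices

The *torso* of a graph H on a vertex set Z is the graph on Z in which two vertices are adjacent if H joins them by a path with no inner vertex in Z. A torso of a torso is a torso of H. A *T-cycle* is a cycle containing the vertex set T. If T ⊆ Z and |T| ≥ 3, a T-cycle of H yields a T-cycle of the torso.

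Our reduction needs a converse: the absence of a T-cycle can be seen in some torso of bounded size. For three vertices, Watkins and Mesner [17] describe the obstructions explicitly. We give a direct proof of the statement we need.

It is convenient to prescribe edges. Let μ be a matching of a graph B, with 3 ≤ |μ| ≤ k, and let I be the set of vertices not covered by μ. A *μ-cycle* is a cycle containing all edges of μ. Call B *reduced* if it has no μ-cycle, but for every nonempty Y ⊆ I its torso on V(B) − Y has one.

Write N(Y) for the set of neighbors of Y outside Y. Call Y ⊆ I *flexible* if the following holds for every nonempty set ν of disjoint pairs from N(Y): the graph B[Y ∪ V(ν)] has disjoint paths whose ends are exactly V(ν) and which form a single cycle together with ν.

**Lemma 6** *Let B be reduced.*

*(a) For every vertex set X, at most |X|(|X|−1)/2 components of B − X lie inside I.*

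*(b) No nonempty subset of I is flexible.*

**Proof.** (a) Say that a component K *serves* each pair of vertices in N(K). If (a) fails, choose a minimal nonempty family 𝒦 of these components that serves fewer than |𝒦| pairs. By minimality and Hall's theorem, all but one of its members can be matched to distinct pairs that they serve. These are all the pairs served by 𝒦.

Each new edge of the torso on V(B) − ⋃𝒦 can therefore be replaced by a path through its own component. This turns a μ-cycle of the torso into one of B, a contradiction.

(b) Let Y be flexible and nonempty, and take a μ-cycle of the torso on V(B) − Y. Delete its edges that lie within N(Y) and are not in μ; there is at least one. Discard isolated vertices. The remaining paths contain μ, and their ends define disjoint pairs ν from N(Y). Flexibility completes them to a μ-cycle of B, a contradiction. □

Let Y′ ⊆ Y be connected sets with p neighbors each. Say that Y is *linked to* Y′ if (Y ∪ N(Y)) − Y′ contains p disjoint paths from N(Y) to N(Y′). If it is not, Menger's theorem gives a connected set between Y′ and Y with fewer than p neighbors.

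**Lemma 7** *For every p there is an m such that no reduced graph has connected sets I ⊇ Y₀ ⊋ Y₁ ⊋ … ⊋ Y_m, each with exactly p neighbors, with Y₀ linked to Y_m.*

**Proof.** Suppose such sets exist. Put X_i = N(Y_i), and call the p linking paths *rails*. Each rail meets each X_i exactly once, and meets these sets in order. For i < j, the *slice* (i, j) is (Y_i ∪ X_i) − Y_j. A *jump* is a path between two distinct rails with no inner vertex on a rail.

Color each pair (i, j) by the set of rails that have only one vertex in its slice, together with the set of pairs of rails joined by a jump in its slice. If m is large, Ramsey's theorem gives a subchain of any desired length in which all pairs have the same color. Rename this subchain Y₀, …, Y_m and trim the rails to it.

Call a rail *trivial* if it is now a single vertex. Some rail is nontrivial, since otherwise the Y_i would be strictly nested components of B − X₀. Call the slices (1,2), (3,4), … that end before X_m *rungs*. Distinct rungs share only trivial rails.

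Let 𝓡 be a maximal set of nontrivial rails connected to one another by jumps. Let 𝓡⁺ consist of 𝓡 and the trivial rails with a jump to 𝓡. Let Y be the set of vertices reachable from the interiors of the rails in 𝓡 without meeting X₀ ∪ X_m. Every vertex of N(Y) is then an end of a rail in 𝓡⁺. Fix a tree Θ on 𝓡⁺ whose edges are pairs joined by jumps, and in which the trivial rails are leaves. Every rung has a jump for every edge of Θ.

We show that Y is flexible. Given ν, grow a path from each vertex of V(ν), and call its free end a *token*. Left tokens start in X₀ and advance along the rails. The other tokens are right tokens, which start in X_m and advance in the opposite direction. Two tokens are *partners* if ν and the paths built so far connect them.

A *move* uses the next unused rung on a token's side to carry it along an edge of Θ. It may go to a nontrivial rail holding no token of its side. It may also go to a rail holding such a token, in which case the two paths are joined and both tokens vanish.

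Two tokens of one side can thus be joined whenever the path between them in Θ holds no other token of that side. These pairs form a connected graph on the tokens of that side. So we can join two tokens that are not partners, which closes no cycle, unless the side has at most one token or consists of two partners. Do this as long as possible on the left, and then on the right. A positive even number of tokens remains.

If they are all on one side, they are two partners, and we join them. Otherwise both sides have one token, or both have two partners. We then move the left tokens to the rails of the right tokens, which we call targets. To fill an empty target, choose a left token not on a target, and shift each left token on the path of Θ between them to the place of the next, starting with the one nearest the target. Finally, join the two sides along the target rails.

In each case we obtain a single cycle. The number of moves is bounded in terms of p, so a long enough subchain has enough rungs. This contradicts Lemma 6(b). □

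The next proof grows a separator one vertex at a time, a device from proofs of the excluded grid theorem [5]. It also uses a theorem of Häggkvist and Thomassen [14]: *if any two ends of a set of q independent edges are joined by q + 1 internally disjoint paths, then some cycle contains all q edges.*

**Theorem 8** *For every k ≥ 3 there is an integer h with the following property. If 3 ≤ |T| ≤ k and H has no T-cycle, then for some Z ⊇ T with |Z| ≤ h, the torso of H on Z has no T-cycle.*

**Proof.** Replace each vertex of T by two adjacent twins, and let μ be the set of edges between twins. The new graph has a μ-cycle exactly when H has a T-cycle, and the construction commutes with taking torsos on supersets of T. Take a minimal vertex set containing V(μ) whose torso B has no μ-cycle. Then B is reduced, and it suffices to bound its size in terms of k.

Put p\* = 2k(k+1) and c = (2p\*)². Choose m to satisfy Lemma 7 for all p ≤ p\*. Lemma 6(a) implies:

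> If Y ⊆ I is connected, |Y| ≥ c, and |N(Y)| + |X| ≤ 2p\*, then Y − X has a component of size at least |Y|/c.  (2)

Call a connected set Y ⊆ I *Γ-solid* if |Y| ≥ Γ and every connected subset with fewer neighbors than Y has size less than |Y|/Γ.

For any Γ, a large enough B has a Γ-solid set with at most 2k neighbors. Start with a largest component of B[I], which is large by Lemma 6(a). While possible, pass to a connected subset with fewer neighbors and at least a 1/Γ fraction of the size. This happens at most 2k times.

We next describe a *growth step*. Let Y be (cΓ)^{m+1}-solid, with Γ ≥ 1 and p < p\* neighbors. While possible, pass to a proper connected subset with at most p neighbors and at least a 1/(cΓ) fraction of the current size. By solidity, each of the first m sets obtained has exactly p neighbors, and Y is linked to it. By Lemma 7 the process stops in fewer than m steps, at a set Y′ with |Y′| ≥ cΓ.

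Choose any y ∈ Y′. By (2), Y′ − y has a component Y″ of size at least |Y′|/c. The stopping rule shows that N(Y″) = N(Y′) ∪ {y} and that Y″ is Γ-solid.

Suppose now that B is very large. Start from a set Y\* with at most 2k neighbors, solid enough that the current set Y remains c-solid through 2k² growth steps. We maintain disjoint connected sets Q_x, one for each x ∈ N(Y\*). They cover N(Y) and satisfy x ∈ Q_x ⊆ {x} ∪ (Y\* − Y). Initially Q_x = {x}.

In a growth step, extend these sets along the paths linking Y to Y′. Each Q_x then has as many vertices in N(Y′) as it had in N(Y). Choose y adjacent to any desired Q_x, and add y to that set. After at most 2k² steps, every set A_x = Q_x ∩ N(Y) has exactly k + 1 vertices.

Any two sets A_x and A_{x′} are joined by k + 1 disjoint paths whose interiors are nonempty and lie in Y. Otherwise a set X of at most k vertices meets all such paths. No component of Y − X is then adjacent to both A_x − X and A_{x′} − X, so each has fewer neighbors than Y. This contradicts (2) and c-solidity.

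Now let ν be a nonempty set of disjoint pairs from N(Y\*), so that |ν| ≤ k. Contract Q_x for each x ∈ V(ν). On these contracted vertices and Y, keep the edges with an end in Y, and add ν as edges. By [14], some cycle contains ν. Undoing the contractions shows that Y\* is flexible, contrary to Lemma 6(b). □

## 4 k-Cyclable Subgraphs of Low Degree

We now reduce cycle requirements to MDD.

**Theorem 9** *For every fixed k ≥ 3 there are a constant C_k and a deterministic polynomial time algorithm for the following task. The input is a graph G, positive integers b_v, and a family 𝒯 of sets of 3 to k vertices. The algorithm either finds a subgraph with degrees at most C_k·b_v that has a T-cycle for every T ∈ 𝒯, or correctly reports that no such subgraph has degrees at most b_v.*

**Proof.** Take h from Theorem 8. Use variables x_e ≥ 0 for the edges, and variables y(s, t, X) ≥ 0 for all demands with |X| ≤ h. Consider the following constraints.

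> Σ_{e∋v} x_e ≤ b_v for every vertex v;
> the capacities x support an s–t flow of value y(s, t, X) in G − X for every demand;
> Σ_{{s,t}⊆Z, st∉J} y(s, t, Z − {s,t}) ≥ 1 for every triple (T, Z, J).

The triples consist of a set T ∈ 𝒯, a set Z ⊇ T of at most h vertices, and a graph J on Z with no T-cycle. With flow variables, this is a linear program of polynomial size.

Suppose a solution K with degrees at most b_v exists. Let x indicate its edges, and let y indicate the demands it meets. The torso of K on Z has a T-cycle, so it has an edge st outside J. Thus K meets (s, t, Z − {s,t}), and the program is feasible. If the program is infeasible, we may therefore report that there is no solution.

Otherwise, solve it and keep the demands with y ≥ 1/h². For these demands, h²x satisfies (1) with bounds h²b_v. Theorem 5 gives a subgraph H that meets them all, with degrees at most 2^{O(h)}b_v.

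Suppose H has no T-cycle for some T ∈ 𝒯. Take Z from Theorem 8, and let J be the torso of H on Z. The constraint for (T, Z, J) has fewer than h² terms, so we kept a demand (s, t, Z − {s,t}) with st ∉ J. But H meets this demand, which means that st ∈ J. This is a contradiction. □

Let 𝒯 consist of all k-sets of vertices, and try the uniform bounds 2, …, n − 1 in increasing order. This answers the question of the introduction.

**Theorem 10** *For every fixed k ≥ 3 there is a deterministic polynomial time algorithm that, given a k-cyclable graph, finds a k-cyclable spanning subgraph of maximum degree at most C_k·d, where d is the optimum.*

For k-connectivity, degree 2d + O(k^{3/2}) is achievable [11]. No bound of this form is possible for k-cyclability unless P = NP.

**Theorem 11** *Fix k ≥ 15, ρ < ⌊(k−7)/4⌋, and a constant c. Unless P = NP, no polynomial time algorithm finds, in every k-cyclable graph, a k-cyclable spanning subgraph of maximum degree at most ρd + c, where d is the optimum.*

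**Proof.** Put r = ⌊(k−3)/4⌋ ≥ 3. Dinur, Guruswami, Khot, and Regev [6] proved that vertex cover in r-uniform hypergraphs is NP-hard to approximate within r − 1 − ε, for every ε > 0. Take m disjoint copies of an instance with optimum τ ≥ 1. Put q = k − 1 − 2r, so that 2q > k.

We build a graph G. Its *core* consists of a vertex w, two vertices z_a, z′_a for each hypergraph vertex a, and a set Y_e of q vertices for each hyperedge e. On the core place the 6k-th power of a cycle, which is 12k-regular and 12k-connected for large m. Let

Z_e = Y_e ∪ {z_a, z′_a : a ∈ e},

so that |Z_e| = k − 1. Add each hypergraph vertex a, adjacent to z_a, z′_a, and w. For each hyperedge e, add a set P_e of k − 1 − r vertices, each adjacent to all of Z_e.

In any k-cyclable spanning subgraph H, the neighbors of w include a vertex cover. For if they miss a hyperedge e, then the k vertices of P_e ∪ e ∪ {w} lie in different components of H − Z_e. A cycle through them would need k vertices of Z_e.

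Conversely, fix a vertex cover and delete the edges wa for all a outside it. We claim that the remaining graph is k-cyclable. Given a k-set T, we first cover T by disjoint paths with ends in the core.

For each hypergraph vertex a ∈ T, use the path z_a a z′_a. If 0 < |T ∩ P_e| < q, put T ∩ P_e on a path that alternates with vertices of Y_e.

At most one hyperedge e has |T ∩ P_e| ≥ q. For this e, choose a ∈ e in the cover, and if a ∈ T, use the path w a z_a instead. The vertices of Z_e now lie in at least k − r disjoint pieces, each a path or a single vertex. Since |P_e| = k − r − 1, we can use all of T ∩ P_e to chain some of these pieces together. If the piece containing w is used, we place it at an end.

Make each uncovered core vertex of T a one-vertex path. We now have at most k paths, containing at most 2k core vertices. The rest of the core is 10k-connected. By Thomas and Wollan [16], any k disjoint pairs of its vertices can therefore be joined by disjoint paths. Extend both ends of each of our paths to distinct unused core vertices, and join the paths cyclically. This gives a T-cycle and proves the claim.

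Every vertex other than w has degree bounded by a polynomial in the size of the original instance, independently of m. So for polynomially large m we have d ≤ 12k + mτ. A solution of degree at most ρd + c gives, in one of the copies, a vertex cover of size at most ρτ + (12kρ + c)/m. Since ρ < r − 1, for large m this contradicts [6] unless P = NP. □

We leave open whether the factor in Theorem 10 can be made polynomial in k, and whether a constant factor is possible when each cycle must visit its k vertices in a prescribed order.
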